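# Average Resistance and Mixing in Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many bounds on the mixing time of a reversible Markov chain depend only on its Dirichlet form up to constant factors, although the mixing time itself does not. We determine how much such bounds can say. Let $r(v)$ be the largest effective resistance between a set of stationary measure at least $v$ and a set of measure at least $1/2$, and let $\mathcal R=\int_0^{1/2}r(v)\,dv$. Among the reversible chains whose Dirichlet forms are within a factor $1+\varepsilon$ of a given one, the largest total variation mixing time has order $\mathcal R$. The largest uniform mixing time has order $\mathcal R+1/\rho$, where $\rho$ is the logarithmic Sobolev constant. We also find the smallest values. The upper bounds require neither reversibility nor homogeneity in time, and they improve on the spectral profile bound.

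We further show that the optimal blocking conductance bound of Kannan, Lovász and Montenegro is, up to absolute constants, the largest mixing time obtainable by increasing edge flows. On graphs of bounded degree it has order $\mathcal R$, so together with $1/\rho$ it also bounds the uniform mixing time.

## 1. Introduction

To sample from a distribution by running a Markov chain, one must know how long to run it. The transition probabilities can rarely be computed, so one tries to read the answer from the geometry of the chain: its cuts, its flows, or the functional inequalities it satisfies. This paper identifies the limits of that approach.

We work in continuous time on a finite set $V$ with $|V|\ge2$ and a positive probability distribution $\pi$. A reversible chain is specified by symmetric edge flows $Q(x,y)\ge0$ forming a connected graph. It jumps from $x$ to $y$ at rate $Q(x,y)/\pi(x)$, and its *Dirichlet form* is
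$$\mathcal E(F)=\tfrac12\sum_{x,y}Q(x,y)(F(x)-F(y))^2 .$$
Let $p_t(x,\cdot)$ be the density, with respect to $\pi$, of the state at time $t$ starting from $x$. The *total variation* and *uniform* mixing times are
$$T_1=\inf\{t:\max_x\tfrac12\|p_t(x,\cdot)-1\|_1\le\tfrac14\},\qquad 
T_\infty=\inf\{t:\max_{x,y}|p_t(x,y)-1|\le\tfrac12\}.$$
Norms are taken with respect to $\pi$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, unless a subscript indicates otherwise.

The conductance bound of Jerrum and Sinclair [14] contains a factor $\log(1/\pi_0)$, where $\pi_0=\min_x\pi(x)$. Lovász and Kannan [18] reduced this 'start penalty' by averaging over set sizes. Kannan, Lovász and Montenegro [15] refined their bound through blocking conductance, and Morris and Peres [20] extended the Lovász–Kannan bound to $T_\infty$. The strongest general bound of this kind for $T_\infty$ is the following [10].

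**Theorem 1.1. (Goel, Montenegro and Tetali)** *Let $\Lambda(v)$ be the smallest Dirichlet eigenvalue of a set of measure at most $\min\{v,1/2\}$. Then*
$$T_\infty\lesssim\int_{\pi_0}^{1}\frac{dv}{v\Lambda(v)} .$$

It was hoped that such refinements would end in a formula for the mixing time. Diaconis and Saloff-Coste [7, p. 720] and Aldous and Fill [3, Open Problem 8.23] asked for a characterization of $T_\infty$ through the Dirichlet form. However, Kozma [17] showed that Theorem 1.1 can lose a factor $\log\log(1/\pi_0)$. Ding and Peres [8] and Hermon [11] then showed that bounded changes of the form can change the orders of $T_1$ and $T_\infty$, respectively; see also [12]. There are exact characterizations by hitting times [2, 13], but these necessarily share the same instability.

Thus a Dirichlet form, known up to a constant factor, determines only a range of mixing times. We find both ends of this range for every chain. Write $R(B,C)$ for effective resistance in the network with conductances $Q$, and define
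$$r(v)=\max\{R(B,C):B\cap C=\emptyset,\ \pi(B)\ge v,\ \pi(C)\ge\tfrac12\},\qquad 
\mathcal R=\int_0^{1/2}r(v)\,dv .$$
An empty maximum is $0$. We call $\mathcal R$ the *average resistance*. Let $\rho$ be the logarithmic Sobolev constant, let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\mathcal E$ on $L^2(\pi)$, and put
$$\tau=\max_{k\ge1}\frac{\log(k+1)}{\lambda_k}.$$

**Theorem 1.2.** *Let $0<\varepsilon\le1$. Given a reversible chain, let $\mathcal C_\varepsilon$ be the class of reversible chains on $(V,\pi)$ whose forms satisfy $\mathcal E\le\mathcal E'\le(1+\varepsilon)\mathcal E$. Then*
$$\inf_{\mathcal C_\varepsilon}T_1\asymp_\varepsilon\frac1{\lambda_1},\qquad\qquad \sup_{\mathcal C_\varepsilon}T_1\asymp_\varepsilon\mathcal R,$$
$$\inf_{\mathcal C_\varepsilon}T_\infty\asymp_\varepsilon\frac1\rho+\tau,\qquad\qquad \sup_{\mathcal C_\varepsilon}T_\infty\asymp_\varepsilon\frac1\rho+\mathcal R .$$

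The first relation is elementary. The main content is in the two suprema, which require a new upper bound and a construction attaining it arbitrarily close to any given chain.

Blocking conductance uses more than the Dirichlet form, since it sees individual edge flows. We prove that it too is exact for a natural problem, and that for graphs of bounded degree it agrees with $\mathcal R$.

The use of capacities goes back to Maz'ya. They characterize $\lambda_1$ and $\rho$ up to constants [4, 22], and integrals like $\mathcal R$ control solutions of elliptic Neumann problems [5]. For a fixed reversible chain, that circle of ideas and the hitting-time characterization would also give $T_1\lesssim\mathcal R$. Our upper bound instead follows the evolving density, in the spirit of Lovász and Simonovits [19]. Our construction uses the square-root Hardy weights of [6, 16].

The extremal chains have new edges. We do not determine the range when the edge set is fixed, where bounds exploiting connectivity [1, 9] can do better.

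Section 2 collects the tools. Section 3 states the general results, and Section 4 specializes them to graphs. The proofs are in Sections 5 and 6.

## 2. Chains and networks

Write $\langle F\rangle=\sum_x\pi(x)F(x)$, and let $\mathcal E(\cdot,\cdot)$ be the bilinear form of $\mathcal E$. The constant $\rho$ is the largest number with $\rho\operatorname{Ent}(F^2)\le\mathcal E(F)$ for all $F$, where
$$\operatorname{Ent}(F^2)=\sup\{\langle UF^2\rangle:\langle e^U\rangle\le1\}.\tag{2.1}$$
We use the following standard facts about reversible chains [3, 7]:
$$1/\lambda_1\lesssim T_1\le T_\infty,\qquad \rho\le\lambda_1/2,\qquad 1/\rho\lesssim T_\infty.\tag{2.2}$$
Observing the chain at multiples of $T_1$ shows that
$$\text{every set of measure at least }1/2\text{ has mean hitting time at most }4T_1\text{ from every state.}\tag{2.3}$$

For a network grounded at a set $Z$, let $\mathcal G(x,y)$ be the voltage at $y$ when a unit current enters at $x$. This Green function is symmetric, and it decreases when $Z$ is enlarged. The chain started at $x$ spends expected time $\pi(y)\mathcal G(x,y)$ at $y$ before hitting $Z$.

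An auxiliary vertex of a network can be eliminated by the star–mesh transformation. This minimizes the form over the value at that vertex. It only adds conductances between the remaining vertices, and it preserves their Green functions.

### 2.1. Resistance and other expansion measures

By Dirichlet's principle, if $F\le0$ on a set of measure at least $1/2$ and $F\ge z>0$ on a set of measure at least $v>0$, then
$$\mathcal E(F)\ge z^2/r(v).\tag{2.4}$$
For $K\ge2$ put
$$\beta(K)=\sup_{0<v\le1/K}v\,r(v),\qquad \beta=\beta(2),\qquad \kappa=\sup_{0<v\le1/2}v\log(1/v)\,r(v).$$
The next lemma is known (compare [4, 22]); we include its short proof.

**Lemma 2.1.** *We have $\beta\le\mathcal R$, $\beta\le2/\lambda_1$, $1/\lambda_1\le16\beta$ and $\kappa\le2/\rho$. Moreover, $\|F\|_2^2\le16\beta\,\mathcal E(F)$ whenever $F\ge0$ vanishes on a set of measure at least $1/2$.*

**Proof.** The first inequality holds because $r$ is nonincreasing. Let $F$ be the voltage equal to $1$ on $B$ and $0$ on $C$, where $\pi(B)\ge v$ and $\pi(C)\ge1/2$. Then $\operatorname{Var}F\ge\frac12\|F\|_2^2\ge v/2$, which gives the second.

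In (2.1), take $e^U$ equal to $1+1/(2\pi(B))$ on $B$, to $0$ on $C$, and to $1$ elsewhere. This gives
$$\operatorname{Ent}(F^2)\ge v\log(1+1/(2v))\ge\tfrac12v\log(1/v),$$
so $\kappa\le2/\rho$.

For the last assertion, let $F_k=\min\{(F-2^k)_+,2^k\}$. By (2.4),
$$\mathcal E(F)\ge\sum_{k\in\mathbb Z}\mathcal E(F_k)\ge\frac1\beta\sum_k4^k\pi(F\ge2^{k+1})\ge\frac{\|F\|_2^2}{16\beta}.$$
Applying this to the parts of a function above and below its median gives $1/\lambda_1\le16\beta$. □

It is convenient to have a capacity that refers to only one set. Put $\gamma=1/(16\beta)$ and
$$\mathcal D(F)=\mathcal E(F)+\gamma\|F\|_2^2,\qquad \operatorname{cap}(B)=\min\{\mathcal D(F):F\ge1\text{ on }B\}.$$
Capacity is subadditive. If $C$ is disjoint from $B$ and $\pi(C)\ge1/2$, then Lemma 2.1 gives
$$\gamma\pi(B)\le\operatorname{cap}(B)\le2/R(B,C).\tag{2.5}$$

## 3. General mixing results

### 3.1. Upper bounds

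Fix a reversible chain with form $\mathcal E$. Call a second chain *dominating* if its generators $L_t$ are piecewise continuous in $t$, have stationary distribution $\pi$, and satisfy
$$-\langle F\,L_tF\rangle\ge\mathcal E(F)\qquad\text{for all }F\text{ and }t.$$
Reversibility is not required. In particular, every irreducible chain dominates its additive symmetrization. The quantities $\mathcal R,\beta,\kappa,\rho$ below belong to $\mathcal E$.

**Theorem 3.1.** *Let $f_t$ be the density at time $t$ of a dominating chain, from any starting distribution. For every $K\ge2$,*
$$\langle(f_t-K)_+\rangle\le3\exp\left(\frac{2\mathcal R-t/1280}{\beta(K)}\right).$$

Thus a bad start costs an additive delay of order $\mathcal R$, and the same delay serves all levels $K$.

**Corollary 3.2.** *Every dominating chain satisfies*
$$T_1\lesssim\mathcal R,\qquad T_\infty\lesssim\mathcal R+\kappa\lesssim\mathcal R+1/\rho .$$

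### 3.2. Attaining the bounds

**Theorem 3.3.** *For every reversible chain and $0<\varepsilon\le1$, some chain in $\mathcal C_\varepsilon$ has $T_1\gtrsim\varepsilon^{39}\mathcal R$.*

We have not tried to optimize the exponent.

**Theorem 3.4.** *For every reversible chain and $0<\varepsilon\le1$, some chain in $\mathcal C_\varepsilon$ has $T_\infty\lesssim\tau+1/(\varepsilon\rho)$.*

These results imply Theorem 1.2. The two suprema follow from Corollary 3.2, Theorem 3.3 and (2.2).

For the infima, note that $\lambda_1$, $\rho$ and $\tau$ vary by a factor at most $2$ within $\mathcal C_\varepsilon$. Adding $\varepsilon\lambda_1\pi(x)\pi(y)$ to $Q(x,y)$ gives a chain in $\mathcal C_\varepsilon$ that resamples from $\pi$ at rate $\varepsilon\lambda_1$. With (2.2), this settles $\inf T_1$. Taking the trace of the transition matrix gives $\sum_{k\ge1}e^{-\lambda_kT_\infty}\le1/2$, and hence $T_\infty\ge\tau$. With (2.2) and Theorem 3.4, this settles $\inf T_\infty$.

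Call a quantity defined for all reversible chains *robust* if it changes by at most an absolute factor within each class $\mathcal C_1$.

**Corollary 3.5.** *Up to constant factors, the smallest robust upper bounds on $T_1$ and $T_\infty$ are $\mathcal R$ and $\mathcal R+1/\rho$. The largest robust lower bounds are $1/\lambda_1$ and $\tau+1/\rho$.*

The integral in Theorem 1.1 is robust, so Corollary 3.2 is never weaker than that theorem by more than a constant.

### 3.3. Blocking conductance

We recall the mixweight bound of [15], in finite-state form. Order the states as $x_1,\dots,x_n$ and let $S_i=\{x_1,\dots,x_i\}$. For $1\le i,j<n$, let $q(i,j)$ be the total flow from $S_{\min\{i,j\}}$ to $V\setminus S_{\max\{i,j\}}$. This is the flow that remains when the states between the two cuts are blocked. A vector $h\ge0$ is a *mixweight* for the ordering if
$$\sum_jq(i,j)h_j\ge\pi(S_i)(1-\pi(S_i))\qquad\text{for all }i.$$
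Let $H$ be the maximum, over orderings, of the minimum of $\sum_jh_j$ over mixweights.

**Theorem 3.6.** *For every reversible chain,*
$$H\asymp\sup_{Q'\ge Q}T_1(Q'),$$
*where $\pi$ is fixed and $Q'$ ranges over symmetric flows that are at least $Q$ on every edge. In particular, $H\lesssim\mathcal R$.*

The upper bound on the supremum is essentially the argument of [15]. The converse shows that no bound which is nonincreasing in the edge flows can improve on $H$ by more than a constant.

### 3.4. Examples

*A star.* This example is in the spirit of [17]. Take states $0,1,\dots,m$, with $\pi(k)=\exp(-2^k)$ and $Q(0,k)=2^k\pi(k)$ for $k\ge1$. Every set $C$ of measure at least $1/2$ contains $0$. If $B$ is disjoint from $C$ and $k=\min B$, then $\pi(B)\le2\pi(k)$ and $R(B,C)\le1/(2^k\pi(k))$. Hence $\mathcal R\le2$ and $\kappa\le2$, and Corollary 3.2 gives $T_\infty\lesssim1$. On the other hand, $\Lambda(v)\le2^k$ for $v\ge\pi(k)$. So the integral in Theorem 1.1 is at least $(m-1)/2$, which has order $\log\log(1/\pi_0)$.

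*The complete graph.* Let $\pi$ be uniform on $n$ states and $Q(x,y)=\pi(x)\pi(y)$. Every $Q'\ge Q$ mixes in time $O(1)$, so $H\lesssim1$. But $r(v)\ge1/(2v)$ for $1/n\le v\le1/4$, so $\mathcal R\gtrsim\log n$. Thus $H$ and $\mathcal R$ can differ when degrees are large.

*The cube.* For the walk on $\{0,1\}^d$ we have $\lambda_1\asymp\rho\asymp1/d$, and $\lambda_1$ has multiplicity $d$. Since $r$ is constant below $2^{-d}$, Lemma 2.1 gives $\mathcal R\lesssim d\log d$, while $\tau\gtrsim d\log d$. So $T_\infty\asymp d\log d$ throughout $\mathcal C_1$, whereas the order of $T_1$ ranges from $d$ to $d\log d$.

## 4. Random walks on graphs

For simple random walk on a graph of bounded degree, blocking conductance and average resistance agree.

**Theorem 4.1.** *For simple random walk on a connected graph of maximum degree $\Delta$,*
$$H\lesssim\mathcal R\lesssim\Delta^{20}H .$$
*Consequently $T_\infty\lesssim\Delta^{20}H+1/\rho$.*

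So on these graphs the bound of [15] is the best robust bound on $T_1$. After adding $1/\rho$, it is also the best robust bound on $T_\infty$. In the presence of symmetry the extra term is unnecessary.

**Theorem 4.2.** *For simple random walk on a connected vertex-transitive graph, $T_\infty\lesssim\mathcal R$.*

For instance, the lamplighter graph over an $n$-cycle has $T_1\asymp n^2$ and $T_\infty\asymp n^3$ [20, 21]. It follows that $H\gtrsim n^3$, and that an arbitrarily small fixed relative change of the form can raise $T_1$ to order $n^3$.

## 5. Proofs I: upper bounds

### 5.1. Proof of Theorem 3.1

The density satisfies $\partial_tf_t=L_t^*f_t$, where the adjoint $L_t^*$ is a generator with the same stationary distribution and the same quadratic form as $L_t$.

**Lemma 5.1.** *If $\psi$ is nondecreasing and $(1/s)$-Lipschitz, then for every function $g$ on $V$,*
$$\langle\psi(g)\,L_t^*g\rangle\le-s\,\mathcal E(\psi(g)).$$

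**Proof.** Let $\Psi'=\psi$ and $J(x,y)=\pi(x)L_t^*(x,y)$ for $x\ne y$. Stationarity gives $\sum J(x,y)[\Psi(g(y))-\Psi(g(x))]=0$. Therefore
$$-\langle\psi(g)L_t^*g\rangle=\sum_{x\ne y}J(x,y)\big[\Psi(g(y))-\Psi(g(x))-\psi(g(x))(g(y)-g(x))\big].$$
By the assumptions on $\psi$, the bracket is at least $\frac s2(\psi(g(y))-\psi(g(x)))^2$. Now use domination. □

We construct a sequence of barriers and show that the density, suitably rescaled, never reaches any of them.

**The barriers.** Let $a(y)$ be the length of the interval $\{v\in(0,1/K]:r(v)>y\}$. Then $a$ is nonincreasing, and
$$y\,a(y)\le\beta(K),\qquad\int_0^\infty a(y)\,dy\le\mathcal R .$$
Put $\alpha=1/(16\beta(K))$, $\theta=\alpha/80$ and $s_j=2^jK/16$. Starting from $M_0=1$ and $v_0=4/K$, define recursively
$$y_j=\frac{s_j}{M_j},\qquad v_j=\max\Big\{4a(y_j/\alpha),\frac{v_{j-1}}4\Big\}\ \ (j\ge1),\qquad M_{j+1}=M_j-s_jv_j .$$
Write $\delta_j=y_jv_j$, so that $M_{j+1}=(1-\delta_j)M_j$ and $\delta_0=1/4$. If $\delta_j\le1/4$, then $2y_j\le y_{j+1}\le\frac83y_j$, and
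$$\delta_{j+1}\le\max\big\{4y_{j+1}a(y_{j+1}/\alpha),\ \tfrac23\delta_j\big\}\le\tfrac14 .\tag{5.1}$$
Thus $0<\delta_j\le1/4$ for all $j$. Since $y_j-y_{j-1}\ge y_j/2$, we have $\sum_{j\ge1}y_ja(y_j/\alpha)\le2\alpha\mathcal R$. Summing the first inequality of (5.1) gives $\sum_j\delta_j\le\frac34+24\alpha\mathcal R$. As $-\log(1-\delta_j)\le\frac43\delta_j$, the sequence $M_j$ decreases strictly to a limit
$$M_\infty\ge\exp\big(-1-2\mathcal R/\beta(K)\big).\tag{5.2}$$

**The comparison.** Let $g_t=M_\infty e^{\theta t}(f_t-K)$. Then $\partial_tg_t=L_t^*g_t+\theta g_t$ and $\pi(g_t>0)\le1/K$. Define
$$\psi_j(u)=\min\{(u/s_j-1)_+,1\},\qquad\Psi_j(u)=\int_0^u\psi_j,\qquad m_j(t)=\langle\Psi_j(g_t)\rangle .$$
We claim that $m_j(t)<M_j$ for all $j$ and $t$.

Initially $m_j\le M_\infty<M_j$. On a bounded time interval only finitely many $m_j$ are nonzero. So if the claim fails, there is a first time at which $m_j=M_j$ for some $j$. At that time $m_i\le M_i$ for all $i$, and the left derivative of $m_j$ is nonnegative. Fix this time and write $D(s)=\pi(g>s)$, so that $m_i=\int_0^\infty\psi_iD$.

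If $j\ge1$, then
$$s_{j-1}v_{j-1}\ge m_{j-1}-m_j=\int_0^\infty(\psi_{j-1}-\psi_j)D\ge\tfrac12s_{j-1}D(s_j).$$
Hence $D(s_j)\le8v_j$. This also holds for $j=0$, since $D\le1/K$.

The function $\psi_j-\psi_{j+1}$ is nonnegative and vanishes below $s_j$. Its integral is $3s_j/2$, of which $s_j/32$ comes from $[s_j,5s_j/4]$. Therefore
$$s_jv_j\le m_j-m_{j+1}\le\frac{s_j}{32}\cdot8v_j+\frac{3s_j}2D(5s_j/4).$$
It follows that $1/K\ge D(5s_j/4)\ge v_j/2>a(y_j/\alpha)$, and so $r(D(5s_j/4))\le y_j/\alpha$.

Now $\psi_j(g)$ vanishes on a set of measure at least $1/2$, and is at least $1/4$ where $g>5s_j/4$. By (2.4),
$$s_j\mathcal E(\psi_j(g))\ge\frac{s_j\alpha}{16y_j}=5\theta M_j .$$
Also $u\psi_j(u)\le\Psi_j(u)+\frac32s_j\mathbf 1_{\{u>s_j\}}$, so
$$\langle g\,\psi_j(g)\rangle\le M_j+12s_jv_j\le4M_j .$$
By Lemma 5.1, the left derivative of $m_j$ is at most $-5\theta M_j+4\theta M_j<0$. This contradiction proves the claim.

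Finally, $\Psi_0(u)\ge u-\frac32s_0$, so $\langle(g_t)_+\rangle\le m_0(t)+\frac{3s_0}{2K}\le\frac{35}{32}$. Together with (5.2), this proves the theorem. □

### 5.2. Proof of Corollary 3.2

The evolution is linear and preserves positivity and means. Over time $s$ it multiplies variances by at most $e^{-2\lambda_1s}$, and $1/\lambda_1\le16\mathcal R$ by Lemma 2.1.

Since $\beta\le\mathcal R$, Theorem 3.1 gives a time $t\lesssim\mathcal R$ with $\langle(f_t-2)_+\rangle\le1/8$. Evolve $\min\{f_t,2\}$ and $(f_t-2)_+$ separately. After a further time $O(\mathcal R)$, each is within $1/4$ of its mean in $L^1$. Hence $T_1\lesssim\mathcal R$.

Next, $\beta(K)\le\kappa/\log K$. At $t=2560(\mathcal R+\kappa)$, Theorem 3.1 therefore gives $\langle(f_t-K)_+\rangle\le3K^{-2}$ for all $K\ge2$. Consequently
$$\|f_t\|_2^2=2\int_0^\infty\langle(f_t-K)_+\rangle\,dK\le7 .$$
So there is a time $u\lesssim\mathcal R+\kappa$ at which $\operatorname{Var}f_u\le1/2$, for every dominating chain and every start.

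The transition densities satisfy
$$p_{0,2u}(x,y)-1=\big\langle(p_{0,u}(x,\cdot)-1)(p_{u,2u}(\cdot,y)-1)\big\rangle .$$
Here $p_{u,2u}(\cdot,y)$ is the density at time $u$ of the reversed chain, whose generators $L^*_{2u-s}$ are also dominating. The Cauchy–Schwarz inequality gives $T_\infty\le2u$. □

### 5.3. Proof of Theorem 4.2

By Corollary 3.2 it suffices to show $\kappa\lesssim\mathcal R$. Let $(B,C)$ attain $r(v)$, and put $u=\pi(B)$ and $y=uR(B,C)\le\beta$. Since $v\le u\le1/2$, it is enough to prove $y\log(1/u)\lesssim\mathcal R$.

Let $s_0=y/(512\beta)$, and suppose $u\le s\le s_0$. The union of the images of $B$ under $\lceil s/u\rceil$ independent uniform automorphisms has expected measure at least $1-e^{-s}\ge s/2$. Choose such a union $B'$ with $\pi(B')\ge s/2$. By subadditivity and (2.5), $\operatorname{cap}(B')\le4s/y$.

If $f$ attains this capacity, then $\pi(f\ge1/2)\le16s/(\gamma y)\le1/2$. Applying (2.4) to $f-1/2$ gives $r(s/2)\ge y/(16s)$. Integrating over $s$, we get $y\log(s_0/u)\le32\mathcal R$; this is trivially true if $s_0<u$. Finally, $y\log(1/s_0)=y\log(512\beta/y)\lesssim\beta\le\mathcal R$. □

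## 6. Proofs II: constructions

### 6.1. Lemmas

We first encode the whole resistance profile in a single function. Let
$$\mathcal LF(x)=\sum_yQ(x,y)(F(x)-F(y))+\gamma\pi(x)F(x).$$

**Lemma 6.1.** *There is a positive function $G$ on $V$ such that, with $C_1=400$,*
$$\mathcal LG\ge0,\qquad\langle G^3\rangle\ge\mathcal R/7,\qquad\operatorname{cap}(G\ge t)\le C_1t^{-3}\quad\text{for all }t>0 .$$

**Proof.** Let $a(y)$ be the length of $\{v\in(0,1/2]:r(v)>y\}$. For every $i\in\mathbb Z$ with $a(8^i)>0$, the definition of $r$ and (2.5) provide a set $B_i$ with
$$\pi(B_i)=a(8^i),\qquad\operatorname{cap}(B_i)\le2\cdot8^{-i}.$$
Let $f_i$ attain this capacity. Then $0<f_i\le1$, $f_i=1$ on $B_i$, and $\mathcal Lf_i\ge0$. Put $G=\sum_i2^if_i$; the sum converges because the indices are bounded above. We have
$$\langle G^3\rangle\ge\sum_i8^ia(8^i)\ge\frac17\int_0^\infty a=\frac{\mathcal R}7 .$$

The terms with $2^i\le t/4$ contribute at most $t/2$ to $G$. So the sum $G'$ of the other terms is at least $t/2$ on $\{G\ge t\}$. Moreover,
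$$\mathcal D(G')^{1/2}\le\sqrt2\sum_{2^i>t/4}2^{-i/2}\le10\,t^{-1/2}.$$
Testing the capacity with $2G'/t$ completes the proof. □

**Lemma 6.2.** *The function $w=\mathcal L\sqrt G/\sqrt G$ satisfies*
$$2G(x)w(x)=\mathcal LG(x)+\gamma\pi(x)G(x)+\sum_yQ(x,y)\big(\sqrt{G(x)}-\sqrt{G(y)}\big)^2 .\tag{6.1}$$
*In particular $w>0$. Furthermore,*
$$\sum_{G(x)\ge t}w(x)\le C_1t^{-3},\qquad\qquad\sum_xw(x)F(x)^2\le2\mathcal E(F)\quad\text{if }\langle F\rangle=0 .\tag{6.2}$$

**Proof.** Identity (6.1) follows from $2a(a-b)=a^2-b^2+(a-b)^2$. For any positive $\phi$,
$$(F(x)-F(y))^2\ge(\phi(x)-\phi(y))\left(\frac{F(x)^2}{\phi(x)}-\frac{F(y)^2}{\phi(y)}\right).$$
Summing over edges with $\phi=\sqrt G$ gives the Hardy inequality $\sum wF^2\le\mathcal D(F)$. The first part of (6.2) now follows from Lemma 6.1, and the second from $\gamma\le\lambda_1$. □

### 6.2. Proof of Theorem 3.3

We divide the states into bands according to the size of $G$, and give each band an auxiliary vertex, its hub. The Hardy inequality ensures that the hubs barely change the form. Nevertheless, a walk descending through a band has a definite chance of visiting its hub, and this will give a lower bound on the Green function.

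**The network.** Set
$$\sigma=8/\varepsilon^2,\qquad b=2\sigma^2,\qquad t_0=(2C_1/\gamma)^{1/3},\qquad t_j=b^jt_0 .$$
If $t_1^3\ge\mathcal R/14$, then $\mathcal R\lesssim b^3\beta\lesssim\varepsilon^{-12}T_1$ by Lemma 2.1 and (2.2), and the original chain will do. Otherwise, Lemma 6.1 gives
$$\langle G^3\mathbf 1_{\{G\ge t_1\}}\rangle\ge\mathcal R/14 .\tag{6.3}$$

Partition $V$ into $I_0=\{G<t_0\}$ and $I_j=\{t_{j-1}\le G<t_j\}$ for $1\le j\le m$, with $m$ large enough. By (2.5) and Lemma 6.1, $\pi(I_0)\ge1/2$.

Call an edge $xy$ *long* if $G(x)>\sigma G(y)$; we always name its upper endpoint first. Edges that are not long in either direction are *short*. Put
$$\ell(x)=\sum_{y:\,G(x)>\sigma G(y)}Q(x,y),\qquad\omega(x)=\ell(x)+\varepsilon w(x).$$
Define a network $\mathcal N$ on $V\cup\{z_0,\dots,z_m\}$ as follows.

- Keep the short edges and delete the long ones.
- Join each $x\in I_j$ to the hub $z_j$ with conductance $\omega(x)$.
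- Join $z_{j-1}$ to $z_j$ with conductance $c_j=36C_1/(\varepsilon t_{j-1}^3)$.

Let $Q'$ be the network on $V$ obtained by eliminating the hubs, and let $\mathcal E'$ be its form.

**Comparison of the forms.** By (6.1), a long edge $xy$ contributes at least $Q(x,y)/8$ to $w(x)$ and at least $\sigma Q(x,y)/8$ to $w(y)$. Hence $\omega\le9w$, and for every $F$,
$$\frac1\varepsilon\sum_{xy\text{ long}}Q(x,y)F(y)^2\le\varepsilon\sum_xw(x)F(x)^2.\tag{6.4}$$
We repeatedly use $(u+u')^2\le(1+\varepsilon)(u^2+u'^2/\varepsilon)$. Write $\mathcal E=\mathcal E_{\rm short}+\mathcal E_{\rm long}$.

For an upper bound on $\mathcal E'$, take $\langle F\rangle=0$ and give all hubs the value $0$. By (6.4),
$$\sum\ell F^2\le(1+\varepsilon)\Big(\mathcal E_{\rm long}(F)+\varepsilon\sum wF^2\Big).$$
Together with (6.2), this gives
$$\mathcal E'(F)\le\mathcal E_{\rm short}(F)+\sum\omega F^2\le(1+\varepsilon)\mathcal E(F)+3\varepsilon\sum wF^2\le(1+7\varepsilon)\mathcal E(F).$$

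For a lower bound, take any $F$ on $\mathcal N$, and subtract a constant so that $F(z_0)=0$. By (6.4), $\mathcal E_{\rm long}(F)\le(1+\varepsilon)\sum_V\omega F^2$. Moreover,
$$\sum_V\omega F^2\le(1+\varepsilon)\Big[\sum_j\sum_{x\in I_j}\omega(x)(F(x)-F(z_j))^2+\frac1\varepsilon\sum_{j\ge1}\omega(I_j)F(z_j)^2\Big].$$
Put $d_i=F(z_i)-F(z_{i-1})$. Then $F(z_j)^2\le2\sum_{i\le j}2^{j-i}d_i^2$ by Cauchy–Schwarz, and $\omega(I_j)\le9C_1t_{j-1}^{-3}$ by (6.2). Summing a geometric series of ratio $2/b^3\le1/2$ gives
$$\frac1\varepsilon\sum_{j\ge1}\omega(I_j)F(z_j)^2\le\sum_ic_id_i^2 .$$
So $\mathcal E(F)$ is at most $(1+\varepsilon)^2$ times the energy of $F$ in $\mathcal N$. We have proved
$$(1+\varepsilon)^{-2}\mathcal E\le\mathcal E'\le(1+7\varepsilon)\mathcal E .\tag{6.5}$$

**Visiting the hubs.** Let $Z=I_0\cup\{z_0\}$, and let $\eta=c\varepsilon/\sigma^3$ for a sufficiently small absolute constant $c>0$.

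**Lemma 6.3.** *If $j\ge1$ and $G(x)\ge t_j$, then the random walk on $\mathcal N$ started at $x$ hits $z_j$ before $Z$ with probability at least $\eta$.*

**Proof.** Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $s=\sigma t_{j-1}$, so that $t_j=2\sigma s$. Define
$$\Phi(x)=1-\eta\,\chi(G(x)/s)\quad(x\in V),\qquad
\Phi(z_i)=\begin{cases}1,&i<j,\\0,&i=j,\\1-\eta,&i>j.\end{cases}$$
We show that $\Phi$ is superharmonic on $\mathcal N\setminus\{z_j\}$.

A state outside $I_j$ has the same value of $\Phi$ as its hub. It also has the same value as its neighbours in $V$, because $G$ changes by a factor at most $\sigma$ along a short edge. A hub other than $z_j$ has the same value as all its neighbours, except possibly $z_j$, where the value is smaller.

It remains to consider $x\in I_j$. If $G(y)>\sigma G(x)$, then $G(y)\le4(\sqrt{G(y)}-\sqrt{G(x)})^2$. So by (6.1),
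$$\sum_{y:\,xy\text{ short}}Q(x,y)(G(x)-G(y))\le\mathcal LG(x)+\sum_{y:\,G(y)>\sigma G(x)}Q(x,y)G(y)\le8G(x)w(x).$$
On a short edge, $(\sqrt{G(x)}+\sqrt{G(y)})^2\le4\sigma G(x)$. So (6.1) also gives
$$\sum_{y:\,xy\text{ short}}Q(x,y)(G(x)-G(y))^2\le8\sigma G(x)^2w(x).$$
Apply Taylor's formula to $\chi$, using $\chi'\ge0$ and $G(x)\le2\sigma s$. We obtain
$$\sum_{y:\,xy\text{ short}}Q(x,y)(\Phi(y)-\Phi(x))\le C\eta\sigma^3w(x)$$
with $C$ absolute. The edge from $x$ to $z_j$ contributes $-\omega(x)\Phi(x)\le-\varepsilon w(x)/2$. The total is nonpositive if $c$ is small enough.

Since $\Phi\ge0$ and $\Phi=1$ on $Z$, optional stopping shows that the probability of hitting $Z$ before $z_j$ is at most $\Phi(x)$. This equals $1-\eta$ when $G(x)\ge t_j$. □

**The mixing time.** Let $\mathcal G$ be the Green function of $\mathcal N$ grounded at $Z$. For $j\ge1$, the total conductance at $z_j$ is $O(\varepsilon^{-1}t_{j-1}^{-3})$, and so $\mathcal G(z_j,z_j)\gtrsim\varepsilon t_{j-1}^3$.

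Let $x_0$ maximize $G$, and let $x\in I_{j+1}$ with $j\ge1$. Lemma 6.3 applies to both $x_0$ and $x$. By the strong Markov property and the symmetry of $\mathcal G$,
$$\mathcal G(x_0,x)\ge\eta\,\mathcal G(z_j,x)\ge\eta^2\mathcal G(z_j,z_j)\gtrsim\eta^2\varepsilon b^{-6}G(x)^3\gtrsim\varepsilon^{39}G(x)^3 .$$
The Green function of $Q'$ grounded at $I_0$ is at least $\mathcal G$ on $V\times V$. By (6.3), the mean time for the chain $Q'$ to reach $I_0$ from $x_0$ is therefore at least
$$\sum_{x\in V}\pi(x)\mathcal G(x_0,x)\gtrsim\varepsilon^{39}\mathcal R .$$
By (2.3), $T_1(Q')\gtrsim\varepsilon^{39}\mathcal R$.

Finally, (6.5) shows that the form of $(1+\varepsilon)^2Q'$ lies between $\mathcal E$ and $(1+31\varepsilon)\mathcal E$. Replacing $\varepsilon$ by $\varepsilon/31$ proves the theorem. □

### 6.3. Proof of Theorem 3.4

We add resampling at a rate that is higher at bad starting states. The logarithmic Sobolev inequality shows that this costs little in the form.

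Let $L$ be the generator and $P_s=e^{sL}$. Put $m(x)=\|p_\tau(x,\cdot)\|_2\ge1$. Then
$$\langle m^2\rangle=\sum_{k\ge0}e^{-2\lambda_k\tau}\le\sum_{k\ge0}(k+1)^{-2}<2 .$$
Set
$$a=\varepsilon\rho/2,\qquad h=\int_0^\infty ae^{-as}P_sm\,ds,\qquad U=1+\log h .$$
We have $1\le U\le h$, $\|h\|_2\le\sqrt2$, and $Lh=a(h-m)\le ah$. By Minkowski's inequality, $P_sm(x)\ge\|p_{\tau+s}(x,\cdot)\|_2$, and the right side is nonincreasing in $s$. Thus
$$\|p_{\tau+1/a}(x,\cdot)\|_2\le2h(x).\tag{6.6}$$

Define
$$Q'(x,y)=Q(x,y)+a\,\pi(x)U(x)\pi(y)U(y)/\langle U\rangle .$$
The added form is $a\min_c\langle U(F-c)^2\rangle$. Since $\langle e^U\rangle\le e^2$, (2.1) and (2.2) give, for $\langle F\rangle=0$,
$$\langle UF^2\rangle\le\operatorname{Ent}(F^2)+2\|F\|_2^2\le2\mathcal E(F)/\rho .$$
Hence $Q'\in\mathcal C_\varepsilon$.

The new chain moves as the old one does, and at rate $aU(x)$ it resamples from the density $U/\langle U\rangle$. Before the first resampling it is governed by the semigroup $P_s^U=e^{s(L-aU)}$, whose entries are at most those of $P_s$.

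For $0\le s\le1/a$, let $v_s=h^{1-as}$. Concavity gives $Lv_s\le av_s$, so
$$\partial_sv_s=(a-aU)v_s\ge(L-aU)v_s .$$
Therefore $P^U_sh\le v_s$, and in particular $P^U_{1/a}h\le1$.

Consider the density of the new chain at time $\tau+2/a$, from any state. By (6.6) and Minkowski's inequality, the part with no resampling has $L^2$ norm at most $2\max P^U_{1/a}h\le2$. Conditioning on the first resampling time shows that the remaining part has norm at most $\|U\|_2/\langle U\rangle\le\sqrt2$.

A further time $O(1/\lambda_1)=O(1/\rho)$ reduces the variance to $1/2$. Doubling the time, as in Section 5.2, gives the bound on $T_\infty$. □

### 6.4. Proof of Theorem 3.6

Note that $q(i,j)=\mathcal E(\mathbf 1_{S_i},\mathbf 1_{S_j})$. By linear programming duality, $H$ is the maximum of
$$\sum_id_i\,\pi(S_i)(1-\pi(S_i))\tag{6.7}$$
over orderings and vectors $d\ge0$ such that $g=\sum_id_i\mathbf 1_{S_i}$ satisfies
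$$\mathcal E(g,\mathbf 1_{S_j})\le1\qquad\text{for all }j.\tag{6.8}$$

Let $Q'\ge Q$, and put $g_x=\int_0^\infty(p'_t(x,\cdot)-1)\,dt$. Aldous's theorem ([2]; see also [3, Theorem 4.6]) gives $T_1(Q')\lesssim\max_x\|g_x\|_1$. Order the states by decreasing $g_x$. Then
$$\mathcal E(g_x,\mathbf 1_{S_j})\le\mathcal E'(g_x,\mathbf 1_{S_j})=\mathbf 1_{S_j}(x)-\pi(S_j)\le1 .$$
So $g_x-\min g_x$ is feasible. Since $\langle g_x\rangle=0$, its objective value (6.7) is
$$\tfrac12\sum_{y,z}\pi(y)\pi(z)|g_x(y)-g_x(z)|\ge\tfrac12\|g_x\|_1 .$$
Hence $T_1(Q')\lesssim H$.

Conversely, take an optimal ordering and vector $d$. Reversing the ordering if necessary, we may assume that $\sum_{i\le k}d_i\pi(S_i)\ge H/2$, where $S_k$ is the last segment of measure at most $1/2$. Set $d_i=0$ for $i>k$. After a small perturbation and rescaling, we have $d_1,\dots,d_k>0$, condition (6.8) still holds, and $\langle g\rangle\ge H/3$.

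For each $j\le k$, increase the flow on the edge $x_jx_{j+1}$ by $(1-\mathcal E(g,\mathbf 1_{S_j}))/d_j$. The resulting $Q'\ge Q$ satisfies $\mathcal E'(g,\mathbf 1_{S_j})=1$ for all $j\le k$, and $g$ vanishes outside $S_k$. Thus $g$ is the voltage of a unit current from $x_1$ to $V\setminus S_k$. The mean time to leave $S_k$ from $x_1$ is then $\langle g\rangle$, and (2.3) gives $T_1(Q')\ge H/12$.

The inequality $H\lesssim\mathcal R$ now follows from Corollary 3.2. □

### 6.5. Proof of Theorem 4.1

For simple random walk, $\sum_yQ(x,y)=\pi(x)$, $Q(x,y)\ge\pi(x)/\Delta$ on edges, and $\gamma\le\lambda_1\le2$. So $\mathcal LG\ge0$ implies $G(y)\le3\Delta G(x)$ for adjacent $x$ and $y$.

Run the construction of Section 6.2 with $\varepsilon=\Delta^{-1/2}$. Then $\sigma=8\Delta$, so there are no long edges, and the resulting network satisfies $Q'\ge Q$. By Theorem 3.6,
$$H\gtrsim T_1(Q')\gtrsim\Delta^{-20}\mathcal R .$$
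The other assertions follow from Theorem 3.6 and Corollary 3.2. □
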